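# A Short Entropy Proof of Hybrid Post-Quantum Security for Non-Uniform Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the achievability theorem for NU-HUNCC, the hybrid cryptosystem of Tarnopolsky and Cohen. The scheme uses a secret seed to compress $\ell$ independent messages from a binary memoryless source, and mixes them over $\ell$ links with a random codebook. The theorem states that an eavesdropper on $w$ links learns almost nothing about any $\ell-w-o(\ell)$ of the messages, for $\ell$ in a prescribed range relative to the blocklength. Our proof is one entropy inequality followed by a count of the inputs consistent with the eavesdropper's view. It recovers the full parameter range and both error bounds. We draw the codewords without repetition, which decoding requires. The leakage bound holds on average over the codebook with the original $O(\log\ell)$ slack, and for a single codebook with a constant multiple of that slack. An explicit linear mixer needs no slack. Security under partial encryption follows by a standard hybrid argument, when lengths are polynomial and the error terms are negligible in the security parameter.

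## I. Introduction

We study the secure transmission of non-uniform messages over parallel noiseless links. Alice holds $\ell$ messages for Bob and has $\ell$ links on which to send them. She faces two adversaries: 1) IT-Eve, who taps $w<\ell$ links and has no computational limits, and 2) Crypto-Eve, who taps every link but is computationally bounded. Bob should recover all the messages, while neither Eve should learn about any sufficiently small set of them.

In 1975, Wyner [3] showed how to hide a message from a partial observer by spending rate on local randomness. Carleial and Hellman [4] observed in 1977 that other messages can play the role of this randomness, an idea now called individual security (IS). Cohen et al. [5] constructed IS codes for networks. The hybrid universal network coding cryptosystem (HUNCC) [6] applies such a code and then encrypts only a few links with a post-quantum cipher. These schemes need uniform messages.

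Tarnopolsky and Cohen [1] lifted this restriction in NU-HUNCC, which first applies the seeded polar compressor of Chou et al. [7]. Their proof against IT-Eve introduces an ideal uniform source, splits the leakage into three distances, and telescopes over the columns of the message matrix. It then imports the secrecy theorem of [5] for each column. Reliability uses a coupling, and Crypto-Eve needs a separate estimate of posterior probabilities. The extended version [2] keeps the random code, and adds a converse and a linear code based on the rank metric.

In this paper, we replace these steps with one observation. The compressed columns are dependent, so their *distribution* does not factor. However, the *set of inputs* consistent with Eve's view does factor, and an entropy bound needs only the size of this set. First, we use this to prove the achievability theorem [1, Theorem 1], without an ideal source or any imported secrecy theorem. Second, we deduce the theorem on Crypto-Eve [1, Theorem 2] from the same estimate. Finally, we settle two points that a complete proof must address: the codewords have to be distinct (Remark 1), and the slack depends on whether the codebook is averaged or fixed (Remark 2).

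The ingredients have known origins. The entropy step is a form of Wyner's equivocation calculation [3]. Gu et al. [8] use it for all-or-nothing transforms with non-uniform inputs, where all candidate sets have the same size. Counting candidates in a random codebook by a Chernoff bound appears in [5]. Our first-moment count is the collision count behind privacy amplification [9]. Matsumoto and Hayashi [10] applied privacy amplification to individual security of non-uniform messages, using Rényi entropy and a random linear bijection of the whole block. Cauchy matrices are known to be perfect mixers [11], and the hybrid argument goes back to [12]. Our contribution is to combine these into a direct analysis of NU-HUNCC, which reuses one codebook in every column and whose compressor is specified through Shannon entropy.

## II. System Model

The messages are the rows of a matrix $V_{\mathcal L}\in\mathbb F_2^{\ell\times n}$, where $\mathcal L=\{1,\dots,\ell\}$. Its entries are i.i.d. with a fixed law $p_V$ of entropy $H(V)>0$. Alice sends row $i$ of an encoded matrix $X$ over link $i$. We write $P_e$ for the probability that Bob fails to recover $V_{\mathcal L}$.

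A subscript set selects rows, and $\log$ is to base 2. The variational distance is $\mathbb V(p,q)=\sum_z|p(z)-q(z)|$. For a law $p$ on $b$ bits, Pinsker's inequality reads
$$
\mathbb V(p,p_{\rm unif})^2\le 2\ln2\,\big(b-H(p)\big).\tag{1}
$$

### A. Security against IT-Eve

IT-Eve knows the code and observes $Z=X_{\mathcal W}$ for a set $\mathcal W$ of $w$ links.

**Definition 1** ($k_s$-IS). For a given code, the leakage is
$$
\lambda(\mathcal K,\mathcal W,v)=\mathbb V\big(p_{Z|V_{\mathcal K}=v},\,p_Z\big).
$$
The code is $k_s$-IS with error $\epsilon_s$ if $\lambda\le\epsilon_s$ for all $|\mathcal K|\le k_s$, all $|\mathcal W|=w$ and all $v$.

For a random code, $\mathbb E\lambda$ is this same distance with the codebook included in Eve's observation.

### B. Security against Crypto-Eve

Let $c$ be the security parameter. A quantity is *negligible* if it is $c^{-\omega(1)}$. As in [12], adversaries are circuits of size polynomial in $c$. Crypto-Eve may also query the public codebook in both directions.

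**Definition 2** (ISS-CCA1). Consider the following game.

1. Eve receives the public key and obtains decryptions of ciphertexts of her choice.
2. She names a set $\mathcal K$ with $|\mathcal K|\le k_s$. She may supply a circuit that samples $V_{\mathcal K}$ in place of the source.
3. The messages are drawn, those outside $\mathcal K$ from the source. Eve receives the whole transmission and gets no further decryptions.
4. She outputs $(\varphi,\sigma)$, and wins if $\varphi(V_{\mathcal K})=\sigma$.

Here $\varphi$ is a circuit or, for a single message drawn from the source, an arbitrary fixed function. Let $p_{\max}$ be the probability of the likeliest value of $\varphi$ on a fresh draw of $V_{\mathcal K}$. The scheme is *individually semantically secure under chosen ciphertext attack* if Eve wins with probability at most $\mathbb E\,p_{\max}$ plus a negligible term.

The game in [1, Definition 3] has $|\mathcal K|=1$. As in [1], the underlying cipher $Crypt_1$ is assumed SS-CCA1. We use the equivalent indistinguishability form [13]: an adversary whose decryption queries all precede the challenge has negligible advantage in telling apart encryptions of two plaintexts that she chose.

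## III. The NU-HUNCC Scheme and Main Results

We now recall the construction of [1] and state the two theorems.

*Source coding scheme.* Let $n$ be a power of two, fix $0<\beta<\frac12$, and put $\delta=2^{-n^\beta}$. Each message is multiplied by the invertible polar transform [14], giving a vector $A\in\mathbb F_2^n$. With $h_j=H(A_j|A_1,\dots,A_{j-1})$, split the indices into
$$
\mathcal H_V=\{j:h_j>1-\delta\},\qquad \mathcal U_V=\{j:h_j<\delta\},
$$
and the remaining set $\mathcal J_V$. Message $i$ is compressed to
$$
M_i=\big(A[\mathcal H_V],\;A[\mathcal J_V]\oplus U_i\big).
$$
The seeds $U_i$ are uniform strings of $d_J=|\mathcal J_V|$ bits, independent of each other and of the messages. As in [1], Bob has them and IT-Eve does not. If a longer seed is available, the surplus is unused. The rows $M_i$ have length $\tilde n=|\mathcal H_V|+d_J$ and form the matrix $M$.

*IS channel coding scheme.* The codebook assigns a random $\ell$-bit codeword to each $\ell$-bit column. We draw the codewords without repetition, so the codebook is a uniformly random permutation $f$ of $\mathbb F_2^\ell$, independent of the messages and seeds. Applying $f$ to every column of $M$ gives $X$. The bins of [1] are a way of indexing this table.

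**Remark 1.** In [1], the $2^\ell$ codewords are drawn independently, and a repeated codeword is a decoding error. The transmitted codeword is then repeated with probability $1-(1-2^{-\ell})^{2^\ell-1}\to1-1/e$. Repetitions must therefore be excluded. This is our only change to the random code.

*An explicit alternative.* When $2\ell\le2^{\tilde n}$, one may instead regard each row of $M$ as an element of $\mathbb F_{2^{\tilde n}}$ and send $X=\Gamma M$. Here $\Gamma_{ij}=1/(a_i-b_j)$ for distinct field elements $a_1,\dots,a_\ell,b_1,\dots,b_\ell$. Every square submatrix of this Cauchy matrix is invertible (see, e.g., [11]).

*Decoding at Bob.* Bob inverts the mixing and removes the seeds. In each row he fills in the bits of $\mathcal U_V$ in order, taking the likelier value given the earlier bits. He then inverts the polar transform.

We write $g$ for the slack, which is denoted $\ell\epsilon$ in [1].

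**Theorem 1.** *Let $g\ge0$ and $k_s\le\ell-w-g$. Then $P_e\le\ell n\delta$. Moreover, for $|\mathcal K|\le k_s$, $|\mathcal W|=w$ and every $v$, the bound*
$$
\lambda(\mathcal K,\mathcal W,v)\le2\rho,\qquad \rho=\sqrt{2\tilde n(\ell\delta+\eta)},\tag{2}
$$
*holds in each of the following senses:*

- *(a) in expectation over the codebook, with $\eta=2^{-g}$;*
- *(b) for all $\mathcal K,\mathcal W,v$ at once, for all but a $2^{-\ell}$ fraction of codebooks, with $\eta=3\sqrt{\ell2^{-g}}$, provided $2^g\ge9\ell$;*
- *(c) for all $\mathcal K,\mathcal W,v$ at once, for the Cauchy code, with $\eta=0$, provided $2\ell\le2^{\tilde n}$.*

*In particular, fix $t\ge1$ and let $\ell=\omega(\tilde n^{2/t})$ and $\ell=o(2^{n^\beta}/\tilde n)$. Take $g=\lceil t\log\ell\rceil$ in (a), $g=\lceil(2t+1)\log\ell\rceil+4$ in (b), or any $g\ge0$ in (c). Then, for large $n$,*
$$
P_e\le\sqrt{2\tilde n\ell\delta},\qquad 2\rho\le\tilde n\ell^{-t/2}+2\sqrt{2\tilde n\ell\delta},\tag{3}
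$$
*and both bounds tend to zero.*

The last assertion gives [1, Theorem 1], together with the explicit bounds stated after it.

**Remark 2.** The statement in [1] specifies only that $g=o(\ell)$, and its proof takes $g=\lceil t\log\ell\rceil$. Part (a) uses exactly this value. Part (b) gives one fixed codebook, still with $g=O(\log\ell)$. Some increase is unavoidable there in general: the Appendix shows that for $t=w=1$ and $g=\lceil\log\ell\rceil$, almost every fixed codebook leaks for some $v$. Part (c) gives one fixed code for every slack.

Against Crypto-Eve, Alice encrypts $c<\ell$ of the links. She applies $Crypt_1$ to the corresponding $c$ bits of each column of $X$, and to the seeds in blocks of $c$ bits. The other $w=\ell-c$ links remain open.

**Theorem 2.** *Let $Crypt_1$ be SS-CCA1, let $n$ and $\ell$ be polynomially bounded in $c$, and let $\delta$ and $2^{-g}$ be negligible. Then NU-HUNCC, with the random codebook or the Cauchy code, is ISS-CCA1 for $k_s\le c-g$. This remains true if the pair $(V_{\mathcal K},U_{\mathcal K})$ replaces $V_{\mathcal K}$ in Definition 2.*

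The polynomial bound is the usual convention that lets Eve read her input. The proof in [1] takes $t=\log\ell$, $g=\lceil t\log\ell\rceil$ and $\ell\le2^{n^\beta/(2(t+1))}$. These choices make both $\delta$ and $2^{-g}$ at most $c^{-\log c}$, so Theorem 2 covers them. That proof considers one column of $M$ at a time. Since $(V_{\mathcal K},U_{\mathcal K})$ determines $M_{\mathcal K}$, Theorem 2 covers all columns jointly.

No transmitted length has changed, so the rate is that of [1, Theorem 3].

## IV. Individual Security against IT-Eve (Proof of Theorem 1)

### A. Source Code and Reliability

The first lemma is standard [7], [14]. We include its proof, which uses only the definitions of the index sets.

**Lemma 1.** *The rows of $M$ are independent, $H(M_i)\ge\tilde n(1-\delta)$, and $P_e\le\ell n\delta$.*

*Proof.* Different rows use independent messages and seeds. The padded part of $M_i$ is uniform and independent of $A$. By the chain rule, and since conditioning reduces entropy,
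$$
H(M_i)=H(A[\mathcal H_V])+d_J\ge\sum_{j\in\mathcal H_V}h_j+d_J\ge\tilde n(1-\delta).
$$
The mixing is a bijection, so Bob recovers $M$ exactly. Given the true earlier bits, his guess of $A_j$ is wrong with probability at most $h_j$, because $\min(p,1-p)$ is at most the binary entropy of $p$. For $j\in\mathcal U_V$ we have $h_j<\delta$. A union bound over the row and the position of its first error gives $P_e\le\ell n\delta$. ∎

### B. The Entropy Inequality

Fix $\mathcal K$ and $\mathcal W$, and put
$$
S=(V_{\mathcal K},U_{\mathcal K}),\qquad \mu=2^{\ell-|\mathcal K|-w}\ge2^g.
$$
Call a matrix in $\mathbb F_2^{\ell\times\tilde n}$ a *candidate* if it agrees with $M$ on the rows in $\mathcal K$ and produces the same observation $Z$. Let $\Lambda$ be the number of candidates.

**Lemma 2.** *For every fixed code and every value $s$ of $S$,*
$$
\mathbb V(p_{Z|S=s},p_{\rm unif})^2\le2\tilde n\ell\delta+2\,\mathbb E\Big[\ln\frac{\Lambda}{\mu^{\tilde n}}\,\Big|\,S=s\Big].
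$$

*Proof.* Condition throughout on $S=s$. This fixes $M_{\mathcal K}$ and leaves the law of the other rows unchanged. The observation $Z$ is a function of $M$, and given $Z$ the matrix $M$ is one of $\Lambda$ candidates. By Lemma 1,
$$
\begin{aligned}
H(Z)=H(M)-H(M|Z)&\ge(\ell-|\mathcal K|)\tilde n-\tilde n\ell\delta-\mathbb E\log\Lambda\\
&=w\tilde n-\tilde n\ell\delta-\mathbb E\log(\Lambda/\mu^{\tilde n}).
\end{aligned}
$$
Since $Z$ has $w\tilde n$ bits, (1) finishes the proof. ∎

### C. Counting Candidates

We claim that, for every $s$,
$$
\mathbb V(p_{Z|S=s},p_{\rm unif})\le\rho\tag{4}
$$
in each of the three senses of Theorem 1. The three cases are independent of one another.

For the random codebook, being a candidate is a separate condition on each column. Hence $\Lambda=\prod_j\Lambda_j$, where $\Lambda_j$ counts the candidates for column $j$. From $\ln y\le y-1$ we get
$$
\ln\frac{\Lambda}{\mu^{\tilde n}}\le\sum_{j=1}^{\tilde n}\Big(\frac{\Lambda_j}{\mu}-1\Big).\tag{5}
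$$

*(a)* Fix $M$ and let $x$ be its $j$-th column. Fewer than $2^{\ell-|\mathcal K|}$ other words $x'$ agree with $x$ on $\mathcal K$. Each satisfies $f(x')_{\mathcal W}=f(x)_{\mathcal W}$ with probability $(2^{\ell-w}-1)/(2^\ell-1)\le2^{-w}$. Thus $\mathbb E_f\Lambda_j\le1+\mu$, and the right side of (5) has mean at most $\tilde n/\mu\le\tilde n\eta$. By Lemma 2, the distance in (4) has mean square at most $\rho^2$, and so has mean at most $\rho$.

*(b)* Every $\Lambda_j$ has the form $|f(P)\cap Q|$, where the subcube $P\subseteq\mathbb F_2^\ell$ fixes the coordinates in $\mathcal K$ and the subcube $Q$ fixes those in $\mathcal W$. For given $P$ and $Q$, this count is hypergeometric with mean $\mu$. For $0<\eta\le1$, such a variable exceeds $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$, by the Chernoff bound [15, Theorems 2.1 and 2.10]. For our $\eta$, this is at most $e^{-3\ell}$.

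There are $3^\ell$ subcubes in all. So, except with probability $9^\ell e^{-3\ell}\le2^{-\ell}$, we have $\Lambda_j\le(1+\eta)\mu$ for every admissible $\mathcal K,\mathcal W$ and every $M$ and $j$. Then (5) is at most $\tilde n\eta$, and Lemma 2 gives (4).

*(c)* The candidates are the solutions of $w$ linear equations in $\ell-|\mathcal K|\ge w$ unknowns over $\mathbb F_{2^{\tilde n}}$. The coefficients form a submatrix of $\Gamma$, so the system has rank $w$. Hence $\Lambda=\mu^{\tilde n}$, and Lemma 2 gives (4).

### D. Information Leakage

Both $p_{Z|V_{\mathcal K}=v}$ and $p_Z$ are averages of the laws $p_{Z|S=s}$, with weights that do not depend on the code. By convexity, both satisfy the bound (4). The triangle inequality gives (2).

It remains to substitute the parameters. Since $nH(V)=\sum_jh_j\le\tilde n+n\delta$, we have $\tilde n=\Theta(n)$. The upper bound on $\ell$ says that $\tilde n\ell\delta\to0$. Therefore $P_e=O(\tilde n\ell\delta)$ is eventually below $\sqrt{2\tilde n\ell\delta}$, and $2\ell\le2^{\tilde n}$ eventually holds.

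Each stated choice of $g$ gives $\eta\le\ell^{-t}$, so
$$
2\rho\le\sqrt{8\tilde n}\;\ell^{-t/2}+2\sqrt{2\tilde n\ell\delta}.\tag{6}
$$
This implies (3) once $\tilde n\ge8$. Finally, the lower bound on $\ell$ says that $\tilde n\ell^{-t/2}\to0$. ∎

**Remark 3.** By (6), the weaker lower bound $\ell=\omega(\tilde n^{1/t})$ already makes the leakage vanish. The Cauchy code needs no lower bound on $\ell$.

## V. Partial Encryption against Crypto-Eve (Proof of Theorem 2)

Let $Z$ be the content of the $w=\ell-c$ open links, and again let $S=(V_{\mathcal K},U_{\mathcal K})$. We change the game twice, each time altering Eve's winning probability by a negligible amount.

*First, replace every ciphertext by an encryption of $0^c$.* There are $\tilde n+\lceil\ell d_J/c\rceil$ ciphertexts, a polynomial number, and we replace them one at a time. An attacker on $Crypt_1$ can simulate two consecutive games as follows. It forwards Eve's decryption queries, all of which precede the challenge. It generates the messages and seeds, and encodes them. It places its own challenge at the one position where the games differ, and produces the other ciphertexts with the public key. It then reports whether Eve won.

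This attacker has polynomial size. The Cauchy code is efficiently computable, and a random permutation is simulated exactly by drawing each entry when it is first needed. If $\varphi$ is an arbitrary fixed function of one source message, we fix the source matrix at a value that maximizes the attacker's advantage, and build it and the $\ell$ values $\varphi(V_i)$ into the circuit. The security of $Crypt_1$ thus makes the total change negligible.

*Second, replace $Z$ by independent uniform bits.* After the first change, the messages and seeds reach Eve only through $Z$. Condition on the code, on her state after step 2, and on $S$. The rows outside $\mathcal K$ still have their original law, so (4) applies in case (b) or (c). In those cases it holds for all $\mathcal K$ and $s$ at once, so Eve's choices may depend on the code. Her winning probability therefore changes by at most $\rho+2^{-\ell}$. This is negligible, because $\delta$ and $2^{-g}$ are negligible, $\tilde n$ and $\ell$ are polynomially bounded, and $\ell>c$.

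In the final game, nothing Eve receives depends on the draw of $S$. Given her state after step 2, her output $(\varphi,\sigma)$ is independent of $S$. She wins with probability at most $\mathbb E\,p_{\max}$. ∎

The reduction runs Eve once and never rewinds her. It therefore also covers quantum adversaries that make classical queries, provided $Crypt_1$ is secure against them.

## VI. Conclusions and Future Work

Both security guarantees of NU-HUNCC follow from one fact: whatever the protected messages are, the open links look nearly uniform. Proving this takes a lower bound on the entropy of the compressed rows and an upper bound on the number of candidates.

We have not optimized the constant $2t+1$ in the slack for a fixed binary codebook, and its best value as a function of $w$ is left open. Another question is whether the same count gives short proofs for noisy links.

## Appendix: Slack for a Fixed Codebook

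This appendix justifies Remark 2 and is not used in the proofs above. Take $t=w=1$ and $g=\lceil\log\ell\rceil$, with $\ell$ in the range of Theorem 1. Fix the tapped link and a set $\mathcal K$ of size $\ell-1-g$. We show that, with probability tending to one over $f$, some $v$ has leakage at least $0.2-o(1)$.

Call the set of columns with a given value on $\mathcal K$ a *bin*. Each bin has $N=2^{g+1}$ words, where $2\ell\le N<4\ell$. Call a bin *biased* if at least $0.6N$ of its codewords have a one on the tapped link.

Reveal $f$ on $2^{\lfloor\ell/2\rfloor}$ bins, one word at a time. Only $o(2^\ell)$ codewords are used, so for large $\ell$ each new codeword has a one on that link with conditional probability at least $0.49$. A $\mathrm{Binomial}(N,0.49)$ variable reaches $0.6N$ with probability $2^{-(D+o(1))N}$, where $D<0.04$ is the binary divergence of $0.6$ from $0.49$. Given the earlier bins, each bin is therefore biased with probability at least $2^{-\ell/5}$. Hence a biased bin exists with probability tending to one.

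Since $d_J=o(n)$ [7] and $\tilde n=\Theta(n)$, the set $\mathcal H_V$ is nonempty for large $n$, so the first column of $M$ is not padded. The polar transform is invertible and every source word has positive probability. We can thus choose $v$ so that $V_{\mathcal K}=v$ places the first column in the biased bin.

By Lemma 1 and (1), that column is then within $o(1)$ of uniform on the bin. Eve's first bit equals one with conditional probability at least $0.6-o(1)$. Without conditioning, the column is within $o(1)$ of uniform on $\mathbb F_2^\ell$, and the probability is $\frac12+o(1)$. Therefore $\lambda\ge0.2-o(1)$.
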